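\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ylin}{Y_{\mathrm{lin}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Gaussian Equivalence for Self-Attention:\\ A Short Proof by Pathwise Row Replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}

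\begin{document}
\maketitle

\begin{abstract}
Hayase, Collins and Karakida proved that a randomly initialized softmax attention matrix has one singular value near $1$, and that its rescaled bulk singular values follow those of a linear Gaussian model. We give a short proof of their full theorem, including almost sure convergence of every moment, for all fixed inverse temperatures and all aspect ratios. The proof has two steps. First, a fixed matrix sends a softmax row and a Gaussian row to vectors of nearly equal length. Second, exchanging one row for the other multiplies one plus a given spectral moment by $1+o(1/\ell)$, where $\ell$ is the number of rows. The product of these $\ell$ factors tends to one. We need no polynomial approximation, graph counting, self-averaging estimate, or bound on the operator norm of a nonlinear random matrix.
\end{abstract}

\section{Introduction}

The attention matrix of a Transformer \citep{vaswani2017} is obtained by applying softmax to each row of a matrix of query--key scores. Even at random initialization, it falls outside the classical random matrix ensembles: the scores are dependent, the exponential is not Lipschitz, and all entries of a row share a random denominator. \citet{hck2026} showed that it nevertheless obeys Gaussian equivalence. When the dimensions grow proportionally, its rescaled bulk singular values are asymptotically those of a linear combination of the scores and independent noise.

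We reprove this result (Theorem~\ref{thm:main}) by comparing the two matrices directly. Given the keys, both have independent rows, and we exchange these rows one at a time. The effect of an exchange on the $q$-th moment depends on the exchanged row $v$ only through the lengths $\|B^{j/2}v\|_2$, $0\le j<q$, where $B$ is built from the other rows. These lengths concentrate so well that the effect is a negligible \emph{fraction of the moment itself}, up to adding one. We therefore do not need to know beforehand that the moments or the norm of the attention matrix are under control. The estimate also holds for all exchanges simultaneously with high probability, so we never compute the mean or variance of a spectral statistic.

The comparison is proved in Section~\ref{sec:proof}. Its only outside inputs are three textbook concentration inequalities, stated in Section~\ref{sec:prelim}.

\subsection{Related Work}

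\paragraph{Proofs of Gaussian equivalence for attention.}
The original proof \citep{hck2026} estimates the softmax denominators by truncation, replaces the exponential by Taylor polynomials of growing degree, and invokes the combinatorial moment analysis of \citet{benigni2021} for the model of \citet{pennington2017}.

The closest work, and the simplest earlier proof that we know, is that of \citet[Section~4]{hk2026}. It also covers several heads and value and output projections, which we do not consider. They condition on the keys, obtain concentration of quadratic forms from the Maurey--Pisier inequality, expand the conditional covariance entrywise, and replace whole rows by Gaussian rows. Our proof shares these four ideas, and we claim none of them as new. Their argument passes through six matrix models. It is supported by further lemmas on the denominators, the operator norm of the exponential feature matrix, the stability of moments under perturbations, and self-averaging. Our contribution is a pathwise, multiplicative form of the replacement step (Proposition~\ref{prop:replace}) that makes the intermediate models and these lemmas unnecessary; see Table~\ref{tab:compare}.

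\begin{table}[t]
\centering
\small
\caption{Ingredients of the three proofs.}
\label{tab:compare}
\begin{tabular}{llll}
\toprule
 & \citet{hck2026} & \citet{hk2026} & This paper\\
\midrule
Models in the chain & seven & six & two\\
Exponential & Taylor, graph counting & Maurey--Pisier & Maurey--Pisier\\
Denominators & separate estimate & separate estimate & a case of \eqref{eq:z}\\
Nonlinear norm bound & Taylor remainder & feature matrix & none\\
Almost sure limit & self-averaging & self-averaging & union bound\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{The spectral edge.}
\citet{jerschow2026} proves that $\ell s_k(A)^2$ converges in probability to the upper edge of the bulk for each fixed $k\ge2$. That work also conditions on the keys and uses the exact conditional covariance and sharp concentration of quadratic forms. It takes Theorem~\ref{thm:main} as an input.

\paragraph{Matrices with independent rows.}
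It is classical that concentration of quadratic forms determines the weak limit of a sample covariance spectrum \citep{bai2008}. \citet{yaskov2014} proves such a statement by Lindeberg replacement of whole vectors in the expected Stieltjes transform. Weak convergence does not by itself give the convergence of moments required here. The use of concentration of measure for such quadratic forms appears in \citet{elkaroui2009} and, for Lipschitz random features, in \citet{louart2018}. Entrywise linearization of a kernel matrix goes back to \citet{elkaroui2010}. Following a spectral potential through random rank-one updates is in the spirit of \citet{srivastava2013}.

\section{Preliminaries}\label{sec:prelim}

We use the model of \citet{hck2026}, writing $p$ for their $d_{\mathrm{qk}}$. The input $X\in\R^{\ell\times d}$ is deterministic, with $\ell\le d$ and $XX^\top=I_\ell$. A random vector or matrix is \emph{standard Gaussian} if its entries are independent $\mathcal N(0,1)$ variables. Let $W^Q,W^K\in\R^{d\times p}$ be independent and standard Gaussian. Since $XX^\top=I_\ell$, the queries $Q=XW^Q$ and the keys $K=XW^K$ are independent standard Gaussian $\ell\times p$ matrices. For a fixed $\beta>0$, put
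\begin{equation}\label{eq:A}
 S=\frac{QK^\top}{\sqrt p},\qquad
 A_{ij}=\frac{e^{\beta S_{ij}}}{\sum_{k=1}^\ell e^{\beta S_{ik}}},\qquad
 A^\perp=A-uu^\top,
\end{equation}
where $u=\one/\sqrt\ell$ and $\one\in\R^\ell$ is the all-ones vector.

We write $\|\cdot\|_2$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\tr=\ell^{-1}\Tr$.

\begin{definition}
If $M\in\R^{\ell\times\ell}$ has singular values $s_1(M)\ge\dots\ge s_\ell(M)$, set $\nu_M=\ell^{-1}\sum_i\delta_{s_i(M)^2}$. The $q$-th moment of this measure is $m_q(\nu_M)=\tr[(M^\top M)^q]$.
\end{definition}

We use the following standard inequalities.
\begin{itemize}
\item[(F1)] A standard Gaussian $m\times n$ matrix $G$ satisfies $\Pr(\|G\|>\sqrt m+\sqrt n+t)\le2e^{-t^2/2}$ for $t\ge0$ \citep[Corollary~5.35]{vershynin2012}.
\item[(F2)] (Bernstein.) The average of $n$ independent copies of a centered subexponential variable exceeds $t\in(0,1]$ in absolute value with probability at most $2e^{-cnt^2}$, where $c>0$ depends only on the law of the variable \citep[Corollary~5.17]{vershynin2012}.
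\item[(F3)] (Maurey--Pisier.) If $F$ is an integrable, locally Lipschitz function of a standard Gaussian vector and $r\ge2$, then $\E|F-\E F|^r\le C_r\E\|\nabla F\|_2^r$, with $C_r$ depending only on $r$ \citep[Theorem~2.2]{pisier1986}.
\end{itemize}
For $F\ge0$ we have $0\le(\E F^2)^{1/2}-\E F\le(\E|F-\E F|^r)^{1/r}$. Thus (F3) gives, with a larger constant,
\begin{equation}\label{eq:mp}
 \E\bigl|F-(\E F^2)^{1/2}\bigr|^r\le C_r\,\E\|\nabla F\|_2^r .
\end{equation}

\section{Gaussian Equivalence}

Let $W$ be a standard Gaussian $\ell\times\ell$ matrix independent of $(W^Q,W^K)$. The linear model is
\begin{equation}\label{eq:Ylin}
 \Ylin=\frac{\beta S+\sqrt a\,W}{\sqrt\ell},\qquad a=e^{\beta^2}-1-\beta^2>0 .
\end{equation}
In the notation of \citet{hck2026}, $\beta^2=\theta_2$ and $a=\theta_1-\theta_2$. Given $K$, the rows of $\beta S$ and of $\sqrt\ell\,\Ylin$ are centered Gaussian vectors with respective covariances
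\begin{equation}
 \Gamma=\beta^2KK^\top/p,\qquad \Sigma=\Gamma+aI_\ell .
\end{equation}
All limits are taken as
\begin{equation}\label{eq:limit}
 d\to\infty,\qquad \ell/d\to\gamma>0,\qquad p/d\to\psi>0 .
\end{equation}
Matrices of different sizes may be coupled in any way. As in \citet{hck2026}, the law $\nu_\infty=\nu_\infty(\beta,\gamma,\psi)$ is defined through the linear model. It is the deterministic, compactly supported probability measure for which, almost surely,
\begin{equation}\label{eq:nu}
 m_q(\nu_{\Ylin})\to m_q(\nu_\infty)\qquad(q\in\N).
\end{equation}

\begin{remark}
The existence of $\nu_\infty$ is a classical fact about Wishart matrices. Let $G$ be standard Gaussian of size $n\times m$, with $m/n\to\rho\in(0,\infty)$. Let $\Lambda\succeq0$ be independent of $G$, with eigenvalue distribution converging weakly a.s.\ to a deterministic law $\mu$. Then the eigenvalue distribution of $\Lambda^{1/2}G^\top G\Lambda^{1/2}/n$ converges weakly a.s.\ to a law depending only on $\rho$ and $\mu$ \citep{silverstein1995}. Apply this first with $G=K^\top$ and $\Lambda=I_\ell$. Then apply it with $\Lambda=\Sigma$ and $G=\sqrt\ell\,\Ylin\Sigma^{-1/2}$, which is standard Gaussian and independent of $K$. By (F1), $\|\Ylin\|$ is a.s.\ eventually bounded by a constant. Hence the limit has compact support and the moments converge.
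\end{remark}

\begin{theorem}[{\citealp[Theorem~3.2]{hck2026}}]\label{thm:main}
Fix $\beta>0$. In the limit \eqref{eq:limit}, almost surely,
\begin{equation}
 s_1(A)\to1,\qquad
 \nu_{\sqrt\ell A^\perp}\xrightarrow{\ \mathrm{moments}\ }\nu_\infty,\qquad
 \nu_{\sqrt\ell A}\xrightarrow{\ \mathrm{weakly}\ }\nu_\infty .
\end{equation}
\end{theorem}

The proof is completed in Section~\ref{ssec:final}.

\begin{remark}[Reduction to fixed keys]\label{rem:keys}
Put $C_0=4\beta^2(1+\sqrt{\gamma/\psi})^2$, and call $K$ \emph{regular} if
\begin{equation}\label{eq:regular}
 \|\Gamma\|\le C_0,\qquad
 \max_{j,k}\bigl|(\Gamma-\beta^2I_\ell)_{jk}\bigr|\le\eta:=\frac{\log\ell}{\sqrt\ell}.
\end{equation}
Apply (F1) to $K$ with $t=\sqrt\ell$, and (F2) to each entry of $\Gamma-\beta^2I_\ell$. For large $d$, the probability that $K$ is not regular is at most $2e^{-\ell/2}+2\ell^2e^{-cp\eta^2}=O(\ell^{-2})$.
\end{remark}

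\section{Hybrid Random Matrix Models}\label{sec:proof}

In Sections~\ref{ssec:row} and~\ref{ssec:replace} we fix a regular $K$, so that only $Q$ and $W$ are random. Constants, including those in $O(\cdot)$, depend only on $\beta,\gamma,\psi$ and the exponents $q,r$.

Let $x_i,y_i,Q_i,W_i$ be the $i$-th rows of $\ell A^\perp$, $\sqrt\ell\,\Ylin$, $Q$, $W$, written as column vectors. The pair $(x_i,y_i)$ is a function of $(Q_i,W_i)$, so these pairs are independent for different $i$.

We use the stochastic domination notation of \citet{erdos2013}. For a random variable $\xi$ and a number $b\ge0$, write $\xi\prec b$ if, for all $\eps,D>0$,
\[
 \Pr(|\xi|>\ell^\eps b)\le\ell^{-D}\qquad\text{for all large }d .
\]
The threshold for $d$ must not depend on the regular matrix $K$, the row $i$, or the matrix $T$ below. Such bounds can be added and multiplied. By Markov's inequality, $\xi\prec1$ whenever $\E|\xi|^r=O(\ell)$ for every fixed $r\ge2$.

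\subsection{Fluctuation of a Single Row}\label{ssec:row}

\begin{lemma}[Concentration of lengths]\label{lem:row}
For a deterministic $T\in\R^{\ell\times\ell}$, put $\sigma(T)=\|T\Sigma^{1/2}\|_F$. Then
\[
 \|Tx_i\|_2-\sigma(T)\prec\|T\|,\qquad
 \|Ty_i\|_2-\sigma(T)\prec\|T\| .
\]
\end{lemma}

\begin{proof}
By homogeneity, assume $\|T\|=1$. Let $g=\beta KQ_i/\sqrt p\sim\mathcal N(0,\Gamma)$ be the $i$-th row of $\beta S$. Since $y_i=g+\sqrt a\,W_i$, the length $\|Ty_i\|_2$ is a $\|\Sigma\|^{1/2}$-Lipschitz function of $(Q_i,W_i)$ with second moment $\sigma(T)^2$. The claim for $y_i$ follows from \eqref{eq:mp}.

To treat $x_i$, define $z\in\R^\ell$ by $z_j=e^{g_j-\beta^2/2}-1$. We first show that
\begin{equation}\label{eq:z}
 \|Tz\|_2-\sigma(T)\prec1\qquad\text{whenever }\|T\|=1 .
\end{equation}
The map $Q_i\mapsto z$ has Jacobian $\diag(e^{g_j-\beta^2/2})\,\beta K/\sqrt p$. Hence $F=\|Tz\|_2$ satisfies
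\[
 \E\|\nabla F\|_2^r\le\|\Gamma\|^{r/2}\sum_{j=1}^\ell\E e^{rg_j}=O(\ell),
\]
and \eqref{eq:mp} gives $F-\tau\prec1$, where $\tau=(\E F^2)^{1/2}$.

Next we compare $\tau$ with $\sigma(T)$. Put $\mu_j=e^{(\Gamma_{jj}-\beta^2)/2}=1+O(\eta)$. The Gaussian moment generating function and \eqref{eq:regular} give
\[
 \E z_jz_k=\mu_j\mu_k(e^{\Gamma_{jk}}-1)+(\mu_j-1)(\mu_k-1)
 =\begin{cases}
 \Sigma_{jj}+O(\eta),&j=k,\\
 \Sigma_{jk}+O(\eta^2),&j\ne k.
 \end{cases}
\]
So $\Delta=\E[zz^\top]-\Sigma$ has $\|\Delta\|_F^2=O(\ell\eta^2+\ell^2\eta^4)=O(\log^4\ell)$. Since $\|T^\top T\|_F\le\|T\|_F$ and $\Sigma\succeq aI_\ell$,
\[
 |\tau-\sigma(T)|=\frac{|\Tr(T^\top T\Delta)|}{\tau+\sigma(T)}
 \le\frac{\|T\|_F\|\Delta\|_F}{\sqrt a\,\|T\|_F}=O(\log^2\ell).
\]
This proves \eqref{eq:z}.

Finally, let $\bar z=u^\top z/\sqrt\ell$ be the average of the coordinates of $z$. By \eqref{eq:A},
\[
 x_i=\frac{z+\one}{1+\bar z}-\one,\qquad\text{so}\qquad
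 x_i-z=-\frac{\bar z}{1+\bar z}\,(z+\one).
\]
Taking $T=uu^\top$ in \eqref{eq:z} gives $\bar z\prec\ell^{-1/2}$, and hence $(1+\bar z)^{-1}\prec1$. Taking $T=I_\ell$ gives $\|z\|_2\prec\ell^{1/2}$. Thus $\|x_i-z\|_2\prec1$, and we may replace $z$ by $x_i$ in \eqref{eq:z}.
\end{proof}

\subsection{Rank-One Replacement}\label{ssec:replace}

\begin{prop}[Pathwise comparison]\label{prop:replace}
Fix $q\in\N$ and put $\delta=1/(4q)$. For all large $d$ and every regular $K$, with probability at least $1-2q\ell^{-2}$,
\begin{equation}\label{eq:ratio}
 \frac{1+m_q(\nu_{\sqrt\ell A^\perp})}{1+m_q(\nu_{\Ylin})}=1+O(\ell^{-\delta}).
\end{equation}
\end{prop}

\begin{proof}
For $0\le i\le\ell$, define
\[
 H_i=\frac1\ell\sum_{k\le i}x_kx_k^\top+\frac1\ell\sum_{k>i}y_ky_k^\top,
 \qquad M_i=1+\tr H_i^q .
\]
The left side of \eqref{eq:ratio} is $M_\ell/M_0$. It therefore suffices to show that
\begin{equation}\label{eq:step}
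 M_i/M_{i-1}=1+O(\ell^{-1-\delta})\qquad(1\le i\le\ell).
\end{equation}

The positive semidefinite matrix
\[
 B_i=H_i-x_ix_i^\top/\ell=H_{i-1}-y_iy_i^\top/\ell
\]
is independent of $(x_i,y_i)$. Conditionally on $B_i$, apply Lemma~\ref{lem:row} with $T=B_i^{j/2}$, $\eps=\delta$ and $D=3$, where $B_i^0=I_\ell$. By a union bound, with probability at least $1-2q\ell^{-2}$,
\begin{equation}\label{eq:event}
 \Bigl|(v^\top B_i^jv)^{1/2}-\bigl(\tr B_i^j\Sigma\bigr)^{1/2}\Bigr|
 \le\ell^{\delta-1/2}\|B_i\|^{j/2}
\end{equation}
for all $1\le i\le\ell$, all $0\le j<q$, and both $v=x_i/\sqrt\ell$ and $v=y_i/\sqrt\ell$. On this event the rest of the proof is deterministic.

Fix $i$, and write $B=B_i$ and $t=(1+\tr B^q)^{1/q}\ge1$. Jensen's inequality gives $\tr B^j\Sigma\le\|\Sigma\|\,t^j$. Also $\|B\|^q\le\Tr B^q\le\ell t^q$, so the right side of \eqref{eq:event} is at most
\begin{equation}\label{eq:gain}
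 \ell^{\,\delta-\frac12+\frac{q-1}{2q}}\,t^{j/2}=\ell^{-\delta}t^{j/2}.
\end{equation}
Consequently the numbers $\alpha_j(v)=t^{-j}\,v^\top B^jv$, for $0\le j<q$, are $O(1)$, and their values at the two choices of $v$ differ by $O(\ell^{-\delta})$.

Expand $(B+vv^\top)^q$ into $2^q$ words in the letters $B$ and $vv^\top$. The word $B^q$ does not involve $v$. By cyclicity, a word with $n\ge1$ letters $vv^\top$ has trace
\[
 \prod_{s=1}^n v^\top B^{j_s}v=t^{q-n}\prod_{s=1}^n\alpha_{j_s}(v),
\]
where the exponents $j_s\ge0$ depend only on the word and sum to $q-n<q$. Switching between the two choices of $v$ changes this trace by $O(\ell^{-\delta}t^q)$. Summing over the words and dividing by $\ell$, we obtain
\[
 |M_i-M_{i-1}|=O(\ell^{-1-\delta}t^q).
\]
Since $0\preceq B\preceq H_{i-1}$, each ordered eigenvalue of $B$ is at most the corresponding one of $H_{i-1}$. Hence $t^q\le M_{i-1}$, and \eqref{eq:step} follows.
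\end{proof}

\subsection{Proof of Theorem}\label{ssec:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K$ be random again. By Remark~\ref{rem:keys} and Proposition~\ref{prop:replace}, for each $q$ the estimate \eqref{eq:ratio} fails with probability $O(\ell^{-2})$, which is summable in $d$. The Borel--Cantelli lemma and \eqref{eq:nu} show that, almost surely,
\[
 m_q(\nu_{\sqrt\ell A^\perp})\to m_q(\nu_\infty)\qquad\text{for all }q\in\N .
\]

The other two claims hold on the same event. The rows of $A$ sum to one, so $A^\perp u=0$ and
\begin{equation}\label{eq:split}
 AA^\top=uu^\top+A^\perp(A^\perp)^\top .
\end{equation}
Thus $1\le s_1(A)^2\le1+\|A^\perp\|^2$. Since $\|A^\perp\|^4\le\ell^{-1}m_2(\nu_{\sqrt\ell A^\perp})\to0$, we get $s_1(A)\to1$.

A compactly supported law is determined by its moments, so $\nu_{\sqrt\ell A^\perp}\to\nu_\infty$ weakly. By \eqref{eq:split} and eigenvalue interlacing, the distribution functions of $\nu_{\sqrt\ell A}$ and $\nu_{\sqrt\ell A^\perp}$ differ by at most $1/\ell$. Hence $\nu_{\sqrt\ell A}\to\nu_\infty$ weakly.
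\end{proof}

\section{Discussion}

\subsection{Why No Norm Bound Is Needed}
It matters that (F3) is applied to a length. Applied to the quadratic form $v^\top B^jv$ with the obvious gradient bound, it gives an error $\ell^{-1/2+\eps}\|B\|^j$. The trivial estimate $\|B\|\le\ell^{1/q}t$ makes this small relative to $t^j$ only for $j<q/2$, so a separate bound on $\|B\|$ would be required. For the length $\|B^{j/2}v\|_2$ the power of $\|B\|$ is halved. By \eqref{eq:gain}, the trivial estimate then covers every $j<q$, which is exactly the range that occurs in the expansion.

\subsection{General Key Matrix}
Proposition~\ref{prop:replace} uses the keys only through \eqref{eq:regular}, and any fixed constant can serve as $C_0$. The comparison \eqref{eq:ratio} therefore holds for deterministic keys satisfying these two bounds, whether or not the linear model has a limiting spectrum.

\subsection{Outliers}
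A norm bound comes out of the proof as a consequence. By \eqref{eq:split} and interlacing, for every $q$,
\[
 \ell\,s_2(A)^2\le\ell\,\|A^\perp\|^2\le\bigl(\ell\,m_q(\nu_{\sqrt\ell A^\perp})\bigr)^{1/q}.
\]
Hence $s_2(A)\le\ell^{-1/2+o(1)}$ almost surely. Moments of fixed order cannot identify the limit of $\ell s_2(A)^2$; for that result, see \citet{jerschow2026}.

\section{Conclusion}
The theorem of Hayase, Collins and Karakida follows from one concentration estimate for a single row and one telescoping product. The row estimate handles the exponential and the softmax denominator together. The product turns it directly into almost sure convergence of all moments, from which the leading singular value and the weak limit follow.

\begin{thebibliography}{99}

\bibitem[Bai and Zhou(2008)]{bai2008}
Z.~Bai and W.~Zhou.
Large sample covariance matrices without independence structures in columns.
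\emph{Statistica Sinica}, 18:425--442, 2008.

\bibitem[Benigni and P\'ech\'e(2021)]{benigni2021}
L.~Benigni and S.~P\'ech\'e.
Eigenvalue distribution of some nonlinear models of random matrices.
\emph{Electronic Journal of Probability}, 26, 2021.

\bibitem[El~Karoui(2009)]{elkaroui2009}
N.~El~Karoui.
Concentration of measure and spectra of random matrices: Applications to correlation matrices, elliptical distributions and beyond.
\emph{Annals of Applied Probability}, 19:2362--2405, 2009.

\bibitem[El~Karoui(2010)]{elkaroui2010}
N.~El~Karoui.
The spectrum of kernel random matrices.
\emph{Annals of Statistics}, 38:1--50, 2010.

\bibitem[Erd\H{o}s et~al.(2013)]{erdos2013}
L.~Erd\H{o}s, A.~Knowles, and H.-T.~Yau.
Averaging fluctuations in resolvents of random band matrices.
\emph{Annales Henri Poincar\'e}, 14:1837--1926, 2013.

\bibitem[Hayase et~al.(2026)]{hck2026}
T.~Hayase, B.~Collins, and R.~Karakida.
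Gaussian equivalence for self-attention: Asymptotic spectral analysis of attention matrix.
In \emph{AISTATS}, 2026. arXiv:2510.06685.

\bibitem[Hayase and Karakida(2026)]{hk2026}
T.~Hayase and R.~Karakida.
Gaussian equivalence for multi-head self-attention.
arXiv:2610.10033, 2026.

\bibitem[Jerschow(2026)]{jerschow2026}
A.~Jerschow.
Bulk-edge sticking beyond the Perron mode in Gaussian softmax attention.
arXiv:2609.23949, 2026.

\bibitem[Louart et~al.(2018)]{louart2018}
C.~Louart, Z.~Liao, and R.~Couillet.
A random matrix approach to neural networks.
\emph{Annals of Applied Probability}, 28:1190--1248, 2018.

\bibitem[Pennington and Worah(2017)]{pennington2017}
J.~Pennington and P.~Worah.
Nonlinear random matrix theory for deep learning.
In \emph{Advances in Neural Information Processing Systems 30}, 2017.

\bibitem[Pisier(1986)]{pisier1986}
G.~Pisier.
Probabilistic methods in the geometry of Banach spaces.
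In \emph{Probability and Analysis (Varenna, 1985)}, Lecture Notes in Mathematics 1206, pages 167--241. Springer, 1986.

\bibitem[Silverstein(1995)]{silverstein1995}
J.~W.~Silverstein.
Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices.
\emph{Journal of Multivariate Analysis}, 55:331--339, 1995.

\bibitem[Srivastava and Vershynin(2013)]{srivastava2013}
N.~Srivastava and R.~Vershynin.
Covariance estimation for distributions with $2+\eps$ moments.
\emph{Annals of Probability}, 41:3081--3111, 2013.

\bibitem[Vaswani et~al.(2017)]{vaswani2017}
A.~Vaswani, N.~Shazeer, N.~Parmar, J.~Uszkoreit, L.~Jones, A.~N.~Gomez, \L.~Kaiser, and I.~Polosukhin.
Attention is all you need.
In \emph{Advances in Neural Information Processing Systems 30}, 2017.

\bibitem[Vershynin(2012)]{vershynin2012}
R.~Vershynin.
Introduction to the non-asymptotic analysis of random matrices.
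In \emph{Compressed Sensing: Theory and Applications}, pages 210--268. Cambridge University Press, 2012.

\bibitem[Yaskov(2014)]{yaskov2014}
P.~Yaskov.
The universality principle for spectral distributions of sample covariance matrices.
arXiv:1410.5190, 2014.

\end{thebibliography}
\end{document}
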